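# Sorting Is Within a Sharp Factor of Two of Optimal for Ranking Continuous I.I.D. Data under Independent Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the choice of decoder matters in *private ranking recovery*, where the ranking of a data vector is estimated after noise has been added to it. Sorting the noisy vector (the linear decoder) is known to be optimal for exchangeable data under generalized normal noise of shape $p\ge1$. This fails for the heavier-tailed shapes $p<1$ that have been proposed for their better privacy-utility trade-off. We prove that, for continuous i.i.d. data and independent symmetric unimodal noise, no decoder has less than half the error probability of sorting. The bound holds in every dimension and at every noise level, and it extends to mixtures of such data and noise distributions. In every dimension $n\ge2$, the constant is approached as $p\to0$, and no decoder that is ignorant of the data distribution can guarantee a better one. For data that are only exchangeable (with distinct entries) and fixed $p<1$, we show that the worst error of sorting compatible with an optimal error of at most $\delta$ is of order $\min\{1,\delta\ln^{1/p-1}(n/\delta)\}$. Finally, we translate these results into limits on privacy-utility trade-offs.

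## 1 Introduction

A collector who receives privatized scores often needs only their order. Its accuracy then depends on two design choices: the noise that protects the scores, and the decoder that turns noisy scores into a ranking.

The paper *Ranking Recovery under Privacy Considerations*, cited below as [RR], addresses both choices. It proves that sorting the observations is optimal for exchangeable data and $\ell_p$-spherically non-increasing noise with $p\ge1$. It then compares mechanisms through the error of sorting, and finds that generalized normal noise with $p\le1$ does best. Its Appendix L suggests a shape $p$ that tends to zero as the privacy parameter $\epsilon$ grows.

The preferred mechanisms therefore lie outside the range where the decoder is known to be optimal. Heavy-tailed noise creates outliers, which sorting takes at face value and a Bayesian decoder can discount. This leads to our question: *Once sorting stops being optimal, by how much can another decoder reduce the probability of error?*

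### 1.1 Related Work

The closest result is [RR, Theorem 3.3], described above. It builds on the Gaussian analyses of Jeong et al. (2020; 2021). Exact optimality of the natural ranking rule under rearrangement conditions on the likelihood is classical (Eaton, 1967; Hollander et al., 1977). These conditions fail for $p<1$. The reasons are familiar from optimal transport with concave costs (McCann, 1999) and Bayesian outlier rejection (O'Hagan, 1979).

Outside the range of exact optimality, Kenney (2019) studied the consistency of ranking rules, and Gu & Koenker (2023) developed empirical Bayes rules for observations of unequal precision. For selecting a single item of large value, trusting the largest observation can be worse than the optimal rule by an unbounded factor. This happens even with i.i.d. data and independent Gaussian noise of unequal variances (Azizzadenesheli et al., 2023). Our theorem covers that noise model and shows that, for continuous data, the probability of a ranking error behaves differently.

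In form, our bound resembles the factor of two of Cover & Hart (1967) for nearest-neighbor classification, although the proof is unrelated. We are not aware of an earlier constant-factor guarantee for exact ranking recovery that is uniform over symmetric unimodal noise.

### 1.2 Contributions and Paper Organization

First, in Section 2, we describe the model and our classes of data and noise distributions.

Second, in Section 3.1, we prove the main lower bound. For mixtures of continuous i.i.d. data, and mixtures of independent symmetric unimodal noise, every decoder has at least half the error probability of sorting. The same holds for the expected Kendall's tau distance.

Third, in Section 3.2, we show that the constant is sharp for every $n\ge2$, already within the generalized normal family. The construction applies to every decoder that does not know the data distribution. Sorting thus has the best possible distribution-free guarantee over our noise class.

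Fourth, in Section 3.3, we consider arbitrary exchangeable data with distinct entries. For each fixed $p<1$, we determine the worst-case error of sorting up to constants depending on $p$.

Finally, Section 4 gives the consequences for privacy. Table 1 summarizes the comparison.

**Table 1:** Worst-case performance of sorting relative to the optimal decoder.

| Data | Noise | Result |
|---|---|---|
| Exchangeable | Generalized normal, $p\ge1$ | The errors are equal [RR] |
| Conditionally i.i.d., atomless | Class $\mathcal B_n$ (includes all $p>0$) | The supremum of the error ratio is $2$ |
| Exchangeable, distinct entries, optimal error $\le\delta$ | Generalized normal, fixed $p<1$ | The worst error is $\Theta_p(\min\{1,\delta\ln^{1/p-1}(n/\delta)\})$ |

### 1.3 Notation

We write $[a:b]=\{a,\dots,b\}$. If $\mathbf x$ has distinct entries, $\pi_{\mathbf x}$ is the permutation that sorts them. An *arrangement* of a finite set $S\subset\mathbb R$ is a vector that lists each element once. The generalized normal probability density function (PDF) of shape $p$ is $f_p(z)\propto e^{-|z|^p}$. A PDF on $\mathbb R$ is *symmetric unimodal* if it is even and non-increasing on $(0,\infty)$. The symbols $c_p,C_p$ denote positive constants that depend only on $p$ and may change between occurrences.

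## 2 Problem Formulation

Let $\mathbf X\in\mathbb R^n$, $n\ge2$, have distinct entries almost surely. A mechanism $\mathcal K$ releases
$$\mathbf Y=\mathbf X+\sigma\mathbf N,$$
where $\sigma>0$ and $\mathbf N$ is independent of the data. We write $\mathcal K_p$ when the entries of $\mathbf N$ are i.i.d. with PDF $f_p$.

**Utility Function.** A possibly randomized decoder $\phi$ has error probability
$$P_e(\phi,\mathcal K)=\Pr(\phi(\mathbf Y)\ne\pi_{\mathbf X}).$$
The linear decoder is $\phi_{\rm lin}(\mathbf y)=\pi_{\mathbf y}$. The optimal decoder $\phi_{\rm opt}$ minimizes $P_e$ using the distributions of both data and noise.

**Privacy Metric.** A mechanism gives $\epsilon$-differential privacy ($\epsilon$-DP) if changing one data entry multiplies the probability of any output event by at most $e^\epsilon$ (Dwork et al., 2006). For data in $[0,\ell]^n$ and $p\le1$, the mechanism $\mathcal K_p$ gives $\epsilon$-DP with
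$$\epsilon=(\ell/\sigma)^p. \tag{1}$$
This is [RR, Proposition 4.11], with the variance normalization used there absorbed into $\sigma$.

**Definition 2.1.** The vector $\mathbf X$ is *conditionally i.i.d.* if there is a random atomless probability measure $\mu$ on $\mathbb R$ such that, given $\mu$, the entries of $\mathbf X$ are i.i.d. with law $\mu$.

**Definition 2.2.** We write $\mathbf N\in\mathcal B_n$ if $\mathbf N$ has the law of $(R_1U_1,\dots,R_nU_n)$. Here the $U_i$ are i.i.d. uniform on $[-1,1]$, and $\mathbf R$ is any random vector in $(0,\infty)^n$ independent of them.

This is the symmetric form of block unimodality (Dharmadhikari & Joag-Dev, 1988).

**Example 2.3.** Slicing a symmetric unimodal PDF horizontally expresses it as a mixture of centered uniform PDFs, which is Khintchine's representation. Hence $\mathcal B_n$ contains:

- every noise vector with independent entries having symmetric unimodal PDFs, identical or not;
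- in particular, i.i.d. Gaussian, Laplace, Cauchy and generalized normal noise, for every $p>0$;
- every mixture of such noise distributions.

## 3 Accuracy of the Linear Decoder

We first check that there is room for improvement whenever $p<1$.

**Proposition 3.1.** *Let $p\in(0,1)$, and let $\mathbf X\in[0,\ell]^n$ be exchangeable with distinct entries. Under $\mathcal K_p$, given any $\mathbf y\in(\ell,\infty)^n$ with distinct entries, $\pi_{\mathbf y}$ is the unique least likely ranking. In particular, $P_e(\phi_{\rm opt},\mathcal K_p)<P_e(\phi_{\rm lin},\mathcal K_p)$.*

*Proof.* For $x<x'<y<y'$, strict concavity gives
$$(y-x)^p+(y'-x')^p>(y-x')^p+(y'-x)^p .$$
Condition on the set of data values, whose arrangements are equally likely. Swapping two values that are ordered oppositely to their observations strictly lowers the likelihood. Thus the arrangement ordered like $\mathbf y$ is the unique minimizer. Averaging the likelihoods over the set of values proves the first claim. The second follows because $\Pr(\mathbf Y\in(\ell,\infty)^n)>0$. □

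### 3.1 A Lower Bound for Every Decoder

After conditioning on $\mathbf R$, the observations take the form
$$Y_i=X_i+r_iU_i,\qquad i\in[1:n], \tag{2}$$
with fixed radii $r_i>0$. We compare both decoders with one auxiliary quantity.

For $\mathbf x$ with distinct entries, let $g_i^-$ and $g_i^+$ be the distances from $x_i$ to the nearest of $x_{i+1},\dots,x_n$ on its left and on its right. A distance is $\infty$ if there is no such entry. Define
$$w(\mathbf x)=\prod_{i=1}^n\frac{\min\{g_i^-,2r_i\}+\min\{g_i^+,2r_i\}}{4r_i}\in[0,1]. \tag{3}$$
This is the success probability of a greedy rule that is told the set of data values and matches $Y_1,Y_2,\dots$ in turn to the nearest unused value.

The first lemma (proof in Appendix A) says that sorting does at least as well as this rule, provided the rule treats the noisiest observations first.

**Lemma 3.2.** *In model (2), let $r_1\ge\dots\ge r_n$, and let $\mathbf X$ be exchangeable with distinct entries. Then*
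$$\Pr(\pi_{\mathbf Y}=\pi_{\mathbf X})\ge\mathbb E[w(\mathbf X)].$$

The second lemma (proof in Appendix B) limits every decoder in terms of the same quantity.

**Lemma 3.3.** *In model (2), let the entries of $\mathbf X$ be i.i.d. with an atomless law. Then every decoder $\phi$ satisfies*
$$\Pr(\phi(\mathbf Y)=\pi_{\mathbf X})\le\frac{1+\mathbb E[w(\mathbf X)]}{2}.$$

Together they give our main result.

**Theorem 3.4.** *Let $\mathbf X$ be conditionally i.i.d. as in Definition 2.1, and let $\mathbf N\in\mathcal B_n$. For every $n\ge2$, every $\sigma>0$ and every decoder $\phi$,*
$$P_e(\phi,\mathcal K)\ge\tfrac12\,P_e(\phi_{\rm lin},\mathcal K). \tag{4}$$
*This remains true if $\phi$ is also given $\mu$ and $\mathbf R$.*

*Proof.* Condition on $\mu$ and $\mathbf R$, and put $r_i=\sigma R_i$. Relabel the coordinates so that the radii are non-increasing. This changes neither the conditional law of the data nor the error of sorting. Lemmas 3.2 and 3.3 give
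$$\Pr(\pi_{\mathbf Y}\ne\pi_{\mathbf X}\mid\mu,\mathbf R)\le1-\mathbb E[w(\mathbf X)\mid\mu,\mathbf R]\le2\Pr(\phi\ne\pi_{\mathbf X}\mid\mu,\mathbf R).$$
Taking expectations proves (4). □

The bound also applies to two of the relaxations proposed in [RR, Section 5]. Let $d_K$ be Kendall's tau distance, the number of pairs on which two rankings disagree.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, for every fixed $\mathcal I\subseteq[1:n]$, sorting misorders the entries in $\mathcal I$ with at most twice the probability of any decoder $\phi$. Consequently,*
$$\mathbb E[d_K(\pi_{\mathbf Y},\pi_{\mathbf X})]\le2\,\mathbb E[d_K(\phi(\mathbf Y),\pi_{\mathbf X})].$$

*Proof.* Given $\mu$ and $\mathbf R$, the observations outside $\mathcal I$ are independent of $(X_i,Y_i)_{i\in\mathcal I}$, so they only randomize the decoder. Apply Theorem 3.4 in dimension $|\mathcal I|$. Summing over all pairs gives the second claim. □

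**Remark 3.6.** Symmetry of the noise alone is not enough. Take $n=2$, i.i.d. uniform data on $[0,1]$, and noise entries $\pm10+\delta U_i$ with independent fair signs and $0<\delta<1$. Sorting errs with probability at least $1/4$. A decoder that first removes the offsets $\pm10$ errs with probability at most $4\delta$.

### 3.2 Sharpness of the Constant

The next theorem (proof in Appendix C) shows that the factor of two cannot be lowered, even by replacing sorting with another distribution-free decoder.

**Theorem 3.7.** *For every $n\ge2$ and $\eta\in(0,1)$, there exist $p\in(0,1)$, $\sigma,\ell>0$ and a family $\mathcal M$ of distributions on $[0,\ell]$ with bounded PDFs such that the following holds. For every decoder $\phi$, which may depend on $n,p,\sigma,\ell$ and $\mathcal M$, there is $\mu\in\mathcal M$ for which i.i.d. data with law $\mu$ give*
$$P_e(\phi,\mathcal K_p)>(2-\eta)\,P_e(\phi_{\rm opt},\mathcal K_p).$$

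To see where the constant comes from, take two uniform entries on $[0,1]$. Suppose that one is observed almost exactly and the other is overwhelmed by noise. Sorting errs with probability $1/2$. A decoder that knows the data distribution replaces the outlier by the median and errs with probability $1/4$.

### 3.3 Input Data Vector with Exchangeable Entries

For $p\ge1$, the optimality result of [RR] needs only exchangeability. For every $p<1$, exchangeability is too weak to give any constant factor. The next theorem (proof in Appendix D) finds the exact order of the loss.

**Theorem 3.8.** *Fix $p\in(0,1)$ and put $\beta=1/p-1$. Let $n\ge2$, $\sigma>0$ and $\delta\in(0,1]$.*

*(i) If $\mathbf X$ is exchangeable with distinct entries and $P_e(\phi_{\rm opt},\mathcal K_p)\le\delta$, then*
$$P_e(\phi_{\rm lin},\mathcal K_p)\le C_p\,\delta\ln^\beta(n/\delta).$$

*(ii) There is $d>0$ such that a uniformly random arrangement $\mathbf X$ of $\{0,d,\dots,(n-1)d\}$ satisfies $P_e(\phi_{\rm opt},\mathcal K_p)\le\delta$ and*
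$$P_e(\phi_{\rm lin},\mathcal K_p)\ge1-\exp\!\big(-c_p\,\delta\ln^\beta(n/\delta)\big).$$

With $\delta=(\ln n)^{-\beta/2}$ and $n\to\infty$, part (ii) gives data for which the optimal error tends to $0$ while the error of sorting tends to $1$.

## 4 Privacy and Utility Trade-off

### 4.1 Conditionally I.I.D. Data

Decoding does not affect privacy. Taking infima in (4) therefore gives the following.

**Corollary 4.1.** *Let $\mathbf X$ be conditionally i.i.d. Let $\mathfrak C$ be any nonempty collection of additive mechanisms with noise in $\mathcal B_n$, such as those meeting a given DP or Rényi DP constraint. Then*
$$\inf_{\mathcal K\in\mathfrak C}\ \inf_\phi P_e(\phi,\mathcal K)\ \ge\ \frac12\inf_{\mathcal K\in\mathfrak C}P_e(\phi_{\rm lin},\mathcal K).$$

For such data, designing the noise for the linear decoder loses at most a factor of two against designing the noise and decoder jointly within $\mathfrak C$. In particular, wherever the rate $\epsilon^{-1/p}$ of [RR, Corollary 4.13] holds for sorting, it holds for the optimal decoder too. Since (4) is non-asymptotic, the comparison also applies when $p$ and $n$ vary with $\epsilon$.

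### 4.2 Equally Spaced Data

For exchangeable data, the decoder can change the privacy level at which recovery becomes possible (proof in Appendix D.3).

**Corollary 4.2.** *Fix $p\in(0,1)$. Let $\mathbf X$ be a uniformly random arrangement of $\{k\ell/(n-1):k\in[0:n-1]\}$. Calibrate $\mathcal K_p$ by (1) with $\epsilon=\epsilon_n$, and put $t_n=\epsilon_n/(n-1)^p$. As $n\to\infty$,*
$$P_e(\phi_{\rm opt},\mathcal K_p)\to0\iff t_n-\ln n\to\infty,$$
$$P_e(\phi_{\rm lin},\mathcal K_p)\to0\iff t_n-\ln n-(1/p-1)\ln\ln n\to\infty.$$

## 5 Conclusions

We determined how far the linear decoder can be improved in two settings where it is not optimal. For conditionally i.i.d. atomless data and noise in $\mathcal B_n$, the supremum of the gain is exactly two. For exchangeable data with distinct entries and generalized normal noise with fixed $p<1$, the gain is unbounded and is governed by a logarithm to the power $1/p-1$.

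Two questions remain open here. Our sharpness construction lets $p\to0$, so it does not give the best constant for i.i.d. data at a fixed $p<1$. Also, Theorem 3.4 does not cover $\ell_p$-spherical noise distributions outside $\mathcal B_n$.

## References

[RR] Anonymous. Ranking recovery under privacy considerations. Manuscript.

K. Azizzadenesheli, T. Dang, A. Mehta, A. Psomas, and Q. Zhang. Reward selection with noisy observations. arXiv:2307.05953, 2023.

T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 2006.

M. L. Eaton. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, 38, 1967.

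J. Gu and R. Koenker. Invidious comparisons: Ranking and selection as compound decisions. *Econometrica*, 91, 2023.

M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5, 1977.

M. Jeong, A. Dytso, M. Cardone, and H. V. Poor. Recovering data permutations from noisy observations: The linear regime. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

M. Jeong, A. Dytso, and M. Cardone. Retrieving data permutations from noisy observations: High and low noise asymptotics. In *IEEE International Symposium on Information Theory*, 2021.

T. Kenney. Consistency of ranking estimators. arXiv:1909.00747, 2019.

D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. In *ACM-SIAM Symposium on Discrete Algorithms*, 2022.

R. J. McCann. Exact solutions to the transportation problem on the line. *Proceedings of the Royal Society A*, 455, 1999.

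A. O'Hagan. On outlier rejection phenomena in Bayes inference. *Journal of the Royal Statistical Society B*, 41, 1979.

## A Proof of Lemma 3.2

Condition on the set $S=\{s_1<\dots<s_n\}$ of data values, so that $\mathbf X$ is a uniformly random arrangement of $S$. Call a vector $\mathbf y$ with distinct entries *feasible for $S$* if $|y_i-s_k|\le r_i$ whenever $y_i$ is its $k$-th smallest entry. Let $V(S;\mathbf r)$ be the volume of the feasible set. Exactly one arrangement of $S$ is ordered like a given $\mathbf y$, and so
$$\Pr(\pi_{\mathbf Y}=\pi_{\mathbf X}\mid S)=\frac{V(S;\mathbf r)}{n!\prod_i(2r_i)}.$$
Define $W(S;\mathbf r)=\big(\prod_i 2r_i\big)\sum_{\mathbf x}w(\mathbf x)$, where the sum is over the arrangements of $S$. It suffices to prove $V\ge W$. We use induction on $n$. For $n=1$, both equal $2r_1$.

For $n\ge2$, put $\mathbf r'=(r_2,\dots,r_n)$ and
$$h_0=h_n=2r_1,\qquad h_k=\min\{s_{k+1}-s_k,\,2r_1\}\ \ (1\le k<n),\qquad \omega_k=\frac{h_{k-1}+h_k}{2}.$$
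Grouping the arrangements by their first entry in (3) gives
$$W(S;\mathbf r)=\sum_{k=1}^n\omega_k\,W(S\setminus\{s_k\};\mathbf r').$$
The induction is therefore complete once we show that
$$V(S;\mathbf r)\ge\sum_{k=1}^n\omega_k\,V(S\setminus\{s_k\};\mathbf r'). \tag{5}$$

Fix $\mathbf y'=(y_2,\dots,y_n)$ with distinct entries. List them as $z_1<\dots<z_{n-1}$, and let $\rho_m\le r_1$ be the radius belonging to $z_m$. Set $z_0=-\infty$ and $z_n=\infty$. Let $\mathcal A$ be the set of $k$ such that $\mathbf y'$ is feasible for $S\setminus\{s_k\}$. Explicitly, $k\in\mathcal A$ if and only if
$$|z_m-s_m|\le\rho_m\ \text{ for }1\le m<k,\qquad |z_m-s_{m+1}|\le\rho_m\ \text{ for }k\le m<n. \tag{6}$$
Let $\lambda$ be the length of the set of $y_1$ for which $(y_1,\mathbf y')$ is feasible for $S$. We claim that
$$\lambda\ge\sum_{k\in\mathcal A}\omega_k. \tag{7}$$
Integrating (7) over $\mathbf y'$ gives (5).

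To prove (7), assume that $\mathcal A$ is nonempty. The first condition in (6) is preserved when $k$ decreases, and the second when $k$ increases. Hence $\mathcal A=[a:b]$ for some $a\le b$. For $k\in\mathcal A$, every $y_1\in(z_{k-1},z_k)\cap[s_k-r_1,s_k+r_1]$ gives a feasible vector. These sets are disjoint, so
$$\lambda\ge\sum_{k=a}^b\big(\min\{z_k,s_k+r_1\}-\max\{z_{k-1},s_k-r_1\}\big).$$

For $a\le m<b$, apply (6) with $k=b$ and with $k=a$. This shows that $z_m$ is within $\rho_m\le r_1$ of both $s_m$ and $s_{m+1}$. Thus $\min\{z_m,s_m+r_1\}=z_m=\max\{z_m,s_{m+1}-r_1\}$, and the sum telescopes:
$$\lambda\ge\min\{z_b,s_b+r_1\}-\max\{z_{a-1},s_a-r_1\}. \tag{8}$$

If $b<n$, then $b\in\mathcal A$ and $b+1\notin\mathcal A$ force $|z_b-s_{b+1}|\le\rho_b<|z_b-s_b|$. Hence $z_b>(s_b+s_{b+1})/2$, and the minimum in (8) is at least $s_b+h_b/2$. The last bound also holds when $b=n$.

Likewise, if $a>1$, then $|z_{a-1}-s_{a-1}|\le\rho_{a-1}<|z_{a-1}-s_a|$. So the maximum in (8) is at most $s_a-h_{a-1}/2$, and this also holds when $a=1$. Therefore
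$$\lambda\ge s_b-s_a+\frac{h_{a-1}+h_b}2\ge\sum_{m=a}^{b-1}h_m+\frac{h_{a-1}+h_b}2=\sum_{k=a}^b\omega_k.$$
This proves (7) and the lemma. □

## B Proof of Lemma 3.3

We use induction on $n$, simultaneously for all atomless laws $\mu$, all radii and all decoders. For $n=1$, both sides equal $1$. By conditioning on its randomness, we may assume that $\phi$ is deterministic.

Let $n\ge2$. Write $\mathbf X'=(X_2,\dots,X_n)$ and $\mathbf Y'=(Y_2,\dots,Y_n)$. Let $w'=w'(\mathbf X')$ be the product of the factors $i\ge2$ in (3).

**Step 1: Conditioning on the first observation.** Fix $Y_1=y$, write $\mathbb E_y$ for the conditional expectation, and put $I=[y-r_1,y+r_1]$. Almost surely $\mu(I)>0$. Conditionally, $X_1$ has law $\mu(\cdot\mid I)$ and is independent of $(\mathbf X',\mathbf Y')$, whose law is unchanged. The distribution function $F$ of $\mu(\cdot\mid I)$ is continuous, so $F(X_1)$ is uniform on $[0,1]$.

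Let $k$ be the number of entries of $\mathbf X'$ in $I$. Their images under $F$ cut $[0,1]$ into $k+1$ pieces. Let $M$ be the length of the longest piece, and let $\gamma$ be the average of the lengths of the first and last pieces. If $k=0$, then $M=\gamma=1$.

Let $G$ be the event that $\phi(y,\mathbf Y')$ orders the entries $2,\dots,n$ correctly. Given $(\mathbf X',\mathbf Y')$, the output is fixed. It is correct only if $G$ occurs and $X_1$ lies in one prescribed interval among the $n$ into which $\mathbf X'$ divides the line. Hence
$$\Pr(\phi(\mathbf Y)=\pi_{\mathbf X}\mid Y_1=y)\le\mathbb E_y[\mathbb 1_G\,M]. \tag{9}$$

**Step 2: Applying the induction hypothesis.** We bound $M$ by a mixture of indicators of events that preserve the i.i.d. structure. For $t\in[0,1/2]$, let
$$D_t=\{x:t<F(x)<t+1/2\}\subseteq I,$$
and let $E_t$ be the event that no entry of $\mathbf X'$ lies in $D_t$. Define
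$$m=\frac12+\int_0^{1/2}\mathbb 1_{E_t}\,dt.$$
If $M>1/2$, the interval $(t,t+1/2)$ fits inside the longest piece for a set of $t$ of length $M-1/2$. Thus $M\le m$ in all cases.

Since $\mu(D_t)=\mu(I)/2\le1/2$, the event $E_t$ has positive probability. Given $E_t$, the entries of $\mathbf X'$ are i.i.d. with the atomless law $\mu(\cdot\mid D_t^c)$, and their noise is unchanged. The function $w'$ does not depend on the data law. Applying the induction hypothesis to $\mu$ and to $\mu(\cdot\mid D_t^c)$ therefore gives
$$2\,\mathbb E_y[\mathbb 1_G]\le\mathbb E_y[1+w'],\qquad 2\,\mathbb E_y[\mathbb 1_G\mathbb 1_{E_t}]\le\mathbb E_y[(1+w')\mathbb 1_{E_t}].$$
Add half of the first inequality to the integral of the second over $t$. With (9), we obtain
$$2\Pr(\phi(\mathbf Y)=\pi_{\mathbf X}\mid Y_1=y)\le\mathbb E_y[(1+w')\,m]. \tag{10}$$

**Step 3: Replacing $m$ by $\gamma$.** If $k=0$, then $m=\gamma=1$. If $k\ge1$, then $\gamma\le1/2\le m$. So $m\ge\gamma$ always, and $w'\le1$ gives
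$$(1+w')m=w'\gamma+m+w'(m-\gamma)\le w'\gamma+2m-\gamma. \tag{11}$$

Now condition also on which entries of $\mathbf X'$ lie in $I$. Their $k$ images under $F$ are i.i.d. uniform. Each $E_t$ then has probability $2^{-k}$, and each piece has mean length $1/(k+1)$. Consequently,
$$\mathbb E_y[2m-\gamma\mid k]=1+2^{-k}-\frac1{k+1}\le1.$$
Combining this with (10) and (11), and averaging over $y$, yields
$$2\Pr(\phi(\mathbf Y)=\pi_{\mathbf X})\le1+\mathbb E[w'\gamma]. \tag{12}$$

**Step 4: Identifying the expectation.** Let $H^-$ be the event that no entry of $\mathbf X'$ lies in $[Y_1-r_1,X_1]$. Define $H^+$ in the same way for $[X_1,Y_1+r_1]$, and put $\chi=(\mathbb 1_{H^-}+\mathbb 1_{H^+})/2$.

Given $(\mathbf X',Y_1)$, the probabilities of $H^-$ and $H^+$ are the lengths of the first and last pieces. Hence $\mathbb E[\chi\mid\mathbf X',Y_1]=\gamma$.

Given $\mathbf X$, each of the two intervals has length uniform on $[0,2r_1]$, so $\Pr(H^\pm\mid\mathbf X)=\min\{g_1^\pm,2r_1\}/(2r_1)$. Hence $\mathbb E[\chi\mid\mathbf X]$ is the first factor of (3).

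It follows that $\mathbb E[w'\gamma]=\mathbb E[w'\chi]=\mathbb E[w(\mathbf X)]$. Substituting into (12) completes the induction. □

## C Proof of Theorem 3.7

### C.1 Two Uniform Entries

Let $A_1,A_2$ be i.i.d. uniform on $[0,1]$, observed with noise $Z_i=\sigma N_i$ from $\mathcal K_p$. Let $e_{\rm lin}$ and $e_{\rm opt}$ be the errors of the linear and optimal decoders. Fix $q\in(0,1)$, and choose $\sigma=\sigma(p)$ so that $\Pr(|Z_1|>1)=q$.

The variable $|N_1|^p$ has the gamma distribution with shape $\nu=1/p$. By Stirling's lower bound, the PDF of its logarithm satisfies
$$\frac{e^{\nu t-e^t}}{\Gamma(\nu)}\le\frac{\nu^\nu e^{-\nu}}{\Gamma(\nu)}\le\sqrt{\frac{\nu}{2\pi}}.$$
Thus the PDF of $\ln|Z_1|$ is at most $\sqrt p$. With $T=\exp(p^{-1/4})$, we get $\Pr(1/T\le|Z_1|\le T)\le2p^{1/4}$.

Call $Z_i$ *large* if $|Z_i|>T$ and *small* if $|Z_i|<1/T$. As $p\to0$, these events have probabilities tending to $q$ and $1-q$. Assume that $p$ is small enough that $T>3$.

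If one noise entry is large and the other is small, the sign of the large one determines the order of the observations. Sorting then errs with probability $1/2$. Hence
$$\liminf_{p\to0}e_{\rm lin}\ge q(1-q).$$

Now consider the decoder that replaces each observation outside $[-1,2]$ by $1/2$ and then sorts. If both noise entries are small, its error is at most $4/T$. If one is large and the other is small, its error is at most $\mathbb E|A_1-1/2|+2/T=1/4+2/T$. Hence
$$\limsup_{p\to0}e_{\rm opt}\le\frac{q(1-q)}2+q^2=\frac{q(1+q)}2 .$$

Since $2(1-q)/(1+q)\to2$ as $q\to0$, we can fix $q$, and then $p$ and $\sigma$, such that
$$e_{\rm lin}>(2-\eta)\,e_{\rm opt}. \tag{13}$$

### C.2 The Family $\mathcal M$

Let $J\ge n$ be an integer and let $L\ge1$. For $\boldsymbol\theta\in\prod_{j=1}^J[3jL,3jL+L]$, let $\mu_{\boldsymbol\theta}$ be uniform on the union of the clusters $[\theta_j,\theta_j+1]$. These laws form $\mathcal M$, and we take $\ell=(3J+2)L$. We can write $X_i=\theta_{B_i}+A_i$, with all variables independent, $B_i$ uniform on $[1:J]$, and $A_i$ uniform on $[0,1]$.

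Let $a$ be the probability that the labels $B_i$ take exactly $n-1$ distinct values, and let $b$ be the probability that they take fewer. As $J\to\infty$, we have $a\sim\binom n2/J$ and $b=O(J^{-2})$. By (13), we can fix $J$ such that
$$a\,e_{\rm lin}>(2-\eta)(a\,e_{\rm opt}+b). \tag{14}$$

The clusters are at least $L$ apart. A decoder that knows $\boldsymbol\theta$ can assign each observation to the nearest cluster, order the clusters, and apply the optimal two-entry rule in a cluster that receives two observations. For every $\boldsymbol\theta$, this gives
$$P_e(\phi_{\rm opt},\mathcal K_p)\le a\,e_{\rm opt}+b+n\Pr(|Z_1|\ge L/2). \tag{15}$$

### C.3 Decoders That Do Not Know $\boldsymbol\theta$

We average over translations, as in the classical Hunt–Stein argument. Draw the $\theta_j$ independently and uniformly from their ranges. Condition on labels with exactly one coincidence, say $B_1=B_2=j$. The observations $Y_3,\dots,Y_n$ are then independent of $(\theta_j,A_1,A_2,Z_1,Z_2)$, and only randomize the decision about the first two entries.

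A correct decoder must find the sign of $D=A_2-A_1$ from
$$Y_1=\theta_j+A_1+Z_1\qquad\text{and}\qquad\Delta=Y_2-Y_1=D+Z_2-Z_1.$$
Given $(A_1,A_2,Z_1,Z_2)$, the laws of $Y_1$ and $\theta_j$ are at total variation distance $\min\{1,|A_1+Z_1|/L\}$. Replacing the input $(Y_1,\Delta)$ by $(\theta_j,\Delta)$ therefore changes the error by at most
$$\xi_L=\mathbb E\big[\min\{1,|A_1+Z_1|/L\}\big],$$
which tends to $0$ as $L\to\infty$. Since $\theta_j$ is independent of $(D,\Delta)$, only $\Delta$ is then informative.

By Example 2.3, the PDF $g$ of $Z_2-Z_1$ is a mixture of convolutions of two centered uniform PDFs, so it is symmetric unimodal. Thus $g(\Delta-d)\ge g(\Delta+d)$ for $\Delta,d>0$. As $D$ is symmetric, the best estimate of its sign is the sign of $\Delta$, which has error $e_{\rm lin}$. We conclude that every decoder satisfies
$$\mathbb E_{\boldsymbol\theta}[P_e(\phi,\mathcal K_p)]\ge a\,(e_{\rm lin}-\xi_L). \tag{16}$$

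By (14), for $L$ large enough the right side of (16) exceeds $2-\eta$ times the right side of (15). This choice of $L$ does not depend on $\phi$. For each $\phi$, some $\boldsymbol\theta$ attains at least the average in (16), which proves the theorem. □

## D Proofs of Theorem 3.8 and Corollary 4.2

By rescaling, assume that $\sigma=1$. Write $f=f_p$.

### D.1 Bounds for a Fixed Set of Values

For $0<a\le b$, concavity gives $(a+b)^p\le b^p+pab^{p-1}\le b^p+pa^p$. Together with the triangle inequality and the subadditivity of $z\mapsto z^p$, this yields
$$|v|^p+(1-p)\min\{|u|,|u-v|\}^p\le|u|^p+|u-v|^p\le|v|^p+2|u|^p.$$
Exponentiating and integrating over $u$, we get for $\kappa\in\{1/2,1\}$
$$c_p\,e^{-\kappa|v|^p}\le\int\big(f(u)f(u-v)\big)^\kappa\,du\le C_p\,e^{-\kappa|v|^p}. \tag{17}$$

For $\kappa=1$, the integral is the PDF of $N_1-N_2$. For $d\ge0$ and $t=d^p$,
$$\int_d^\infty e^{-v^p}dv=\frac{e^{-t}}p\int_0^\infty(t+s)^\beta e^{-s}ds.$$
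The last integral lies between $e^{-1}(1+t)^\beta$ and $C_p(1+t)^\beta$. Hence
$$c_p(1+t)^\beta e^{-t}\le\Pr(N_1-N_2>d)\le C_p(1+t)^\beta e^{-t}. \tag{18}$$

Let $\mathbf X$ be a uniformly random arrangement of $S=\{s_1<\dots<s_n\}$, and denote the two error probabilities by $P_{\rm lin}(S)$ and $P_{\rm opt}(S)$. Put $d_k=s_{k+1}-s_k$, $t_k=d_k^p$, and
$$\Lambda=\sum_{k=1}^{n-1}e^{-t_k},\qquad\Lambda'=\sum_{k=1}^{n-1}(1+t_k)^\beta e^{-t_k}.$$

Sorting fails exactly when the observations of some adjacent values $s_k,s_{k+1}$ are reversed. These events are independent over odd $k$, and also over even $k$. One of the two parity classes carries at least half of $\Lambda'$. By (18) and the union bound,
$$1-e^{-c_p\Lambda'}\le P_{\rm lin}(S)\le C_p\Lambda'. \tag{19}$$

For the optimal decoder, choose a parity class that carries at least half of $\Lambda$. For each $k$ in it, reveal the unordered pair of indices holding $s_k$ and $s_{k+1}$. Reveal also the index of every other value. What remains is a collection of independent binary tests with equal priors. Since $f(u-d_k)\ge e^{-t_k}f(u)$, the $k$-th test has Bayes error
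$$\frac12\iint\min\{f(u)f(v-d_k),\,f(u-d_k)f(v)\}\,du\,dv\ge\frac12e^{-t_k}.$$
The best probability of solving all the tests is the product of the individual success probabilities. Therefore
$$P_{\rm opt}(S)\ge1-e^{-\Lambda/4}\ge(1-e^{-1/4})\min\{1,\Lambda\}. \tag{20}$$

### D.2 Proof of Theorem 3.8

*Part (i).* For $T>0$, splitting the terms according to whether $t_k\le T$ gives
$$\Lambda'\le(1+T)^\beta\Lambda+C_p\,n\,e^{-T/2}.$$
By (19), (20) and $P_{\rm lin}(S)\le1$,
$$P_{\rm lin}(S)\le C_p(1+T)^\beta P_{\rm opt}(S)+C_p\,n\,e^{-T/2}.$$
Given its set of values $S$, an exchangeable $\mathbf X$ is a uniformly random arrangement. Revealing $S$ cannot increase the optimal error, so $\mathbb E[P_{\rm opt}(S)]\le\delta$. Averaging over $S$ and taking $T=2\ln(n/\delta)\ge2\ln2$ proves (i).

*Part (ii).* Let $s_k=(k-1)d$ with $t=d^p\ge1$. We use the standard union bound over cycles from planted matching; see, e.g., Kunisky & Niles-Weed (2022).

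Let $\tilde Y_k$ be the observation of the value $s_k$. If maximum likelihood errs, then some cycle of distinct indices $k_1,\dots,k_m$, with $m\ge2$ and $k_{m+1}=k_1$, satisfies
$$\prod_{j=1}^m\frac{f(\tilde Y_{k_j}-s_{k_{j+1}})}{f(\tilde Y_{k_j}-s_{k_j})}\ge1.$$
By Markov's inequality for the square root of this product, the event has probability at most $\prod_j\psi(|k_{j+1}-k_j|d)$, where $\psi(v)=\int\sqrt{f(u)f(u-v)}\,du$. By (17) and $t\ge1$,
$$\Psi:=2\sum_{j\ge1}\psi(jd)\le C_p\,e^{-t/2}\sum_{j\ge1}e^{-(j^p-1)/2}\le C_p\,e^{-t/2}.$$
Summing over the starting index and the increments, cycles of length $m$ contribute at most $n\Psi^m$. If $\Psi\le1/2$, the total over $m\ge2$ is at most $2n\Psi^2$. If $\Psi>1/2$, then $2n\Psi^2>1$. In both cases,
$$P_{\rm opt}(S)\le C_0\,n\,e^{-t} \tag{21}$$
for a constant $C_0\ge e$ that depends only on $p$.

Choose $t=\ln(C_0n/\delta)\ge1$. Then $P_{\rm opt}(S)\le\delta$, and
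$$\Lambda'=(n-1)(1+t)^\beta e^{-t}\ge\frac{\delta\ln^\beta(n/\delta)}{2C_0}.$$
The lower bound in (19) now proves (ii). □

### D.3 Proof of Corollary 4.2

After rescaling, every gap $d$ satisfies $d^p=t_n$. By (20) and (21), the optimal error tends to zero if and only if $ne^{-t_n}\to0$. This is the first equivalence.

By (19), the error of sorting tends to zero if and only if $\zeta(t_n)-\ln n\to\infty$, where $\zeta(t)=t-\beta\ln(1+t)$. The function $\zeta$ is bounded on $[0,2\beta]$ and has derivative in $[1/2,1]$ beyond that interval. Moreover, $\zeta(\ln n+\beta\ln\ln n)=\ln n+o(1)$. The condition is therefore equivalent to $t_n-\ln n-\beta\ln\ln n\to\infty$. □
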